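# Minimax-Optimal Ensemble Selection for Batched Deep Learning Inference

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge server that runs ensembles of deep neural networks (DNNs) must choose one committee for each batch of tasks while it learns how accurate the DNNs are. Bai et al. score committees by accuracy plus diversity. For $\alpha$-Hölder accuracies on $[0,1]^D$, they bound the regret over $T$ slots by $O(T^{(2\alpha+D)/(3\alpha+D)}\log T)$, assuming that diversity is constant. We remove this assumption and determine the minimax regret, up to logarithmic factors, jointly in the horizon, the batch size $K$, the number of DNNs and the diversity weight $\kappa$. For a fixed number of DNNs and $N=KT$ independent tasks from an arbitrary unknown distribution, it is**

$$K^{-1/2}N^{\frac{\alpha+D}{2\alpha+D}}+\sqrt N+K+\kappa N^{1-\frac{2\alpha}{D}} .$$

**The first term is a factor $\sqrt K$ below the optimal rate of ordinary nonparametric contextual bandits. The last term shows that diversity raises the exponent for some batch size exactly when $D/\alpha>1+\sqrt{13}$. We also find the minimax rate for arbitrary task arrivals, and we give corresponding bounds for the accuracy of the fused output.**

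***Index Terms*—Edge computing, ensemble selection, contextual combinatorial bandit, minimax regret**

## I. Introduction

Edge servers are powerful enough to run several DNNs on a task and fuse their outputs. Memory limits and deadlines still prevent them from running every available DNN, so a committee has to be selected. Bai, Chen, Abdel-Mottaleb and Xu [1] cast this selection as a bandit problem. In each slot the server sees the contexts of a batch of tasks, picks one committee for the whole batch, and then observes how each member performed on each task.

Their algorithm, AES, has regret $O(T^{(2\alpha+D)/(3\alpha+D)}\log T)$ when the diversity term of the selection rule is replaced by a constant [1, Theorem 1]. For bandits with one task per slot, the smaller exponent $(\alpha+D)/(2\alpha+D)$ is known to be optimal [5]–[7]. We show that for independent tasks this classical rate is also suboptimal, by a power of the batch size, and we find the correct rate. Three difficulties arise.

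1) *Errors should cancel within a batch.* Bounding the estimation error task by task loses a factor $\sqrt K$. Cancellation requires independence, which adaptive selection destroys.

2) *Diversity is nonlinear.* It depends on second moments of the unknown accuracies and need not be monotone in them. Plug-in estimates of these moments have a bias that does not cancel.

3) *The labeled data are selected.* A DNN is observed only on batches for which it was chosen. These batches need not cover the context distribution, which is unknown and may have no density.

Our contributions are as follows.

- We give an algorithm, Layered Ensemble Selection (LES), that handles the actual diversity term. Under arbitrary arrivals it improves the exponent of [1] and covers every batch size (Theorem 1).
- Our main result is the rate for independent arrivals (Theorem 2). It quantifies both the gain from batching and the cost of diversity, with no condition on the context distribution.
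- We prove lower bounds that match both theorems up to logarithmic factors (Theorem 3). We also bound the regret in fused accuracy, for any diversity measure (Corollary 1).

Section II discusses earlier work and Section III sets up the model. Section IV presents LES and its guarantees. Section V gives the lower bounds and compares rates, and Section VI concludes. The longer proofs are in the appendices.

## II. Related Work

### A. Contextual and Combinatorial Bandits

AES builds on the contextual combinatorial bandit of [2], which has the same exponent. Nika, Elahi and Tekin [3] obtain $\tilde O(T^{(\bar D+1)/(\bar D+2)+\epsilon})$ for Lipschitz means and monotone Lipschitz rewards, where $\bar D\le D$ is an instance-dependent dimension. Qin and Zhang [4] obtain minimax rates for additive rewards and general function classes. These bounds do not capture cancellation among tasks that share an action, and their reward models exclude our diversity term.

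For bounded $K$, our exponent in $T$ is the classical one [5]–[7], and we do not claim it as new. The gain for larger $K$ is consistent with the classical lower bounds, because here the oracle must also use one committee per batch. In batched nonparametric bandits [8], by contrast, each context receives its own action and batching only delays feedback.

We use the layering device of Auer [9] and Chu et al. [10] to restore independence. One of our confidence widths has the square-root-of-sum form used by Combes et al. [11].

### B. Estimation of Quadratic Functionals

The two diversity exponents in our bound are familiar from offline estimation with $n$ samples. The rate $n^{-4\alpha/(4\alpha+D)}$ goes back to [12], [13]. The rate $n^{-2\alpha/D}$ arises when the design is unknown; see [15] and its references. Our contribution is the regret characterization, for which the estimators must work on adaptively selected batches.

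Several tools come from this literature. Products of neighboring outcomes are used in [14], and corrections based on unlabeled data in [21]. Ordering points along a space-filling curve is the idea of [18]. Our lower bounds use sign mixtures [20] and Poissonized moment matching [16]. Moment matching is applied to variance estimation under rough designs in [17].

## III. System Models

### A. Tasks and Implementation Constraints

There are $M$ DNNs and $T\ge M$ slots. In slot $t$ the server sees $K^t$ tasks, $1\le K^t\le K$, with contexts $\omega_k^t\in\Omega=[0,1]^D$. It also sees a nonempty family $\mathcal A^t$ of feasible committees, each of size at most $B$. These families are arbitrary but fixed in advance, and they encode the resource and deadline constraints.

The server selects $\mathcal S^t\in\mathcal A^t$. For each $m\in\mathcal S^t$ and each task $k$, it then observes an outcome $Y^t_{m,k}\in[0,1]$, such as the indicator that DNN $m$ was correct. Given the contexts, different tasks have independent outcome vectors, whose law depends only on the context. Outcomes of different DNNs on the same task may be arbitrarily dependent. The *accuracy* of DNN $m$ is $\mu_m(\omega)=\mathbb E[Y_m\mid\omega]$.

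**Definition 1** (Hölder Condition)**.** For known $L>0$ and $\alpha\in(0,1]$, every DNN satisfies $|\mu_m(\omega)-\mu_m(\omega')|\le L\|\omega-\omega'\|^\alpha$ on $\Omega$.

We consider two arrival models.

- *Arbitrary arrivals.* Batch sizes and contexts form any sequence fixed in advance.
- *Independent arrivals.* Here $K^t=K$, and the contexts are i.i.d. from an unknown probability measure $P$ on $\Omega$.

We write $Pf=\int f\,dP$ and $P_tf=K^{-1}\sum_{k\le K^t}f(\omega^t_k)$.

### B. Selection Rule

Let $\boldsymbol\mu^t_m=(\mu_m(\omega^t_k))_{k\le K^t}$. The rule of [1] gives a committee the score

$$J^t(\mathcal S)=\frac1{K^t}\sum_{m\in\mathcal S}\sum_{k}\mu_m(\omega^t_k)+\frac{\kappa}{K^t}\sum_{\{m,m'\}\subseteq\mathcal S}\big\|\amalg(\boldsymbol\mu^t_m)-\amalg(\boldsymbol\mu^t_{m'})\big\|^2 . \tag{1}$$

We take $\kappa\in[0,1]$. The normalization $\amalg$ is left unspecified in [1], and we allow the following class. A bar denotes an average over coordinates.

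**Definition 2** (Regular Normalization)**.** There is a known function $\phi:\mathbb R^5\to[0,L_\phi]$, $L_\phi$-Lipschitz in the maximum norm, such that all accuracy vectors $v,v'$ of any common length $k$ satisfy

$$k^{-1}\|\amalg(v)-\amalg(v')\|^2=\phi\big(\bar v,\ \overline{v'},\ \overline{v^2},\ \overline{v'^2},\ \overline{vv'}\big).$$

Centering, $\amalg(v)=v-\bar v\mathbf 1$, is regular. So is standardization with a positive constant added to the variance. Division by the mean is regular when accuracies are bounded away from zero.

Definitions 1 and 2 are assumed throughout. Constants, including those in $\lesssim$, depend only on $\alpha,D,L,B,L_\phi$.

## IV. Layered Ensemble Selection via Contextual Combinatorial Bandits

### A. Oracle Solution

The oracle knows the accuracies and chooses a maximizer $\mathcal S^{*,t}$ of $J^t$ over $\mathcal A^t$. The regret, summed over tasks, is

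$$R(T)=\mathbb E\sum_{t=1}^T K^t\big(J^t(\mathcal S^{*,t})-J^t(\mathcal S^t)\big).$$

Let $u^t_k(\mathcal S)$ indicate that the fused output of $\mathcal S$ is correct on task $k$ of slot $t$. The theorem of [1] is stated for the fused regret

$$R^{\rm F}(T)=\mathbb E\sum_{t,k}\big(u^t_k(\mathcal S^{*,t})-u^t_k(\mathcal S^t)\big).$$

A uniform bound on $R^{\rm F}$ needs an assumption on the fused output, even when diversity is constant.

**Proposition 1.** For every algorithm and every $T$, there is an instance satisfying Definition 1, with $K=1$, zero diversity and majority voting, for which $R^{\rm F}(T)\ge T/4$.

*Proof.* Use binary labels, distinct contexts and the committees $\{1,2,3\}$ and $\{1,2,4\}$. For each context, a fair coin declares one of DNNs 3 and 4 good. Give each task a uniform variable $U\in[0,1]$. DNN 1 errs iff $U<1/4$, and DNN 2 errs iff $1/4\le U<1/2$. The good DNN is correct iff $U<1/2$, and the other iff $U>1/2+\gamma$.

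Definition 1 holds for small $\gamma>0$. The oracle includes the good DNN and is always correct. The other committee is correct with probability $1/2$, and the algorithm chooses it with probability $1/2$ in each slot. Averaging over the coins proves the claim. □

We treat both natural assumptions. Theorems 1 and 2 take the score (1) as the reward. Corollary 1 instead assumes that the fused accuracy is Hölder.

Put $V^t=(K^t/K)J^t$ and $A=B+\binom B2L_\phi$, so that $0\le V^t\le A$. The *gap* of $\mathcal S$ is $V^t(\mathcal S^{*,t})-V^t(\mathcal S)$, and $R(T)$ is $K$ times the expected sum of the gaps incurred. By Definition 2, $V^t$ is a known function of the moments

$$x_m=P_t\mu_m,\qquad G_{mm'}=P_t(\mu_m\mu_{m'}).$$

Call estimates of these moments *$e$-accurate* if $|\hat x_m-x_m|\le e$ and $\kappa|\hat G_{mm'}-G_{mm'}|\le e$. Substituting such estimates gives a value $\hat V^t$ with $|\hat V^t-V^t|\le Ae$.

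### B. Online Learning with Layers

LES takes a target rate $\rho$ and a confidence factor $\Gamma$. It has one level for each $\ell\ge1$ with $\epsilon_\ell:=2^{-\ell}\ge\rho$. Let $\ell^*$ be the number of levels. Each level keeps a separate store of tasks for each DNN, and a slot enters at most one store. Ties are broken in a fixed order.

**Algorithm 1** Layered Ensemble Selection (slot $t$)

1. Observe the contexts and set $\mathcal C\leftarrow\mathcal A^t$.
2. For $\ell=1,\dots,\ell^*$:
   - *Exploration.* If some $\mathcal S\in\mathcal C$ contains a DNN $m$ that is under-explored at level $\ell$, play $\mathcal S$, add the pairs $(\omega^t_k,Y^t_{m,k})_k$ to store $(\ell,m)$, and end the slot.
   - *Elimination.* Otherwise compute $\hat V^t$ on $\mathcal C$ from the level-$\ell$ stores. Delete every $\mathcal S$ with $\hat V^t(\mathcal S)<\max_{\mathcal C}\hat V^t-2A\Gamma\epsilon_\ell$.
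3. *Exploitation.* Play a remaining committee.

Each level partitions the contexts into *cells* and uses one of two estimators.

*1) Cube estimator.* The cells are $H=h^D$ equal cubes. Let $z(\lambda)$ count the current tasks in cell $\lambda$, and let $C_m(\lambda)$ count the stored tasks of DNN $m$ there. Let $\hat a_m(\lambda)$ be their average outcome, or $0$ if there are none. With $C_m^+=\max(C_m,1)$, DNN $m$ is under-explored when

$$w_m:=\frac1K\Big(\sum_\lambda\frac{z(\lambda)^2}{C^+_m(\lambda)}\Big)^{1/2}+\frac1K\sum_\lambda\frac{z(\lambda)}{C_m^+(\lambda)}>\epsilon_\ell. \tag{2}$$

The estimates are $\hat x_m=P_t\hat a_m$ and $\hat G_{mm'}=P_t(\hat a_m\hat a_{m'})$.

*2) Curve estimator.* For large independent batches, empty cubes and plug-in bias become too costly. The second estimator avoids both by using $N=KT$ unlabeled contexts from $P$, independent of the run. Section IV-C explains how they are obtained.

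There is a surjection $\psi:[0,1]\to\Omega$ with $\|\psi(x)-\psi(x')\|\lesssim|x-x'|^{1/D}$ [19]. Order contexts by their smallest preimage. Break ties by independent uniform tags, which we regard as part of the context.

From the unlabeled sample take disjoint blocks $0,\dots,\ell^*$ of size $W_0$, the largest power of two not exceeding $N/(\ell^*+1)$. Level $\ell$ has parameters $H,r,s,W,q$. Its cells are the $H$ order intervals cut at the points of block 0 with ranks $jW_0/H$, $1\le j<H$. Its *pool* consists of $W$ contexts from block $\ell$, with empirical measure $\tilde P$.

A DNN is under-explored until its store holds $s$ slots. A cell is then *short* for $m$ if it contains fewer than $r$ stored tasks of $m$. Set $\hat a_m=0$ on short cells. On every other cell, let $\hat a_m$ be the average of the first $r$ stored outcomes.

For each pair $m\le m'$ with complete stores, compute a number $\hat Q_{mm'}$ once, from a copy of the pool.

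1. Independently give each point mark 1 with probability $q$, mark 2 with probability $q$, and no mark otherwise.
2. In cells that are short for neither DNN, replace each marked point by the next unused stored task from the same cell. Use the store of $m$ for mark 1 and that of $m'$ for mark 2. If a store runs out, set $\hat Q_{mm'}=0$ and stop.
3. Sort the resulting $W$ points. Let $y_i$ be the outcome carried by the $i$th point, or $0$ if it was not replaced. Set

$$\hat Q_{mm'}=\frac1{2Wq^2}\sum_{i<W}y_iy_{i+1}\mathbf 1\{\text{points }i,\ i+1\text{ have different marks}\}.$$

The replacement step turns selected data into an exactly i.i.d. sample, part of which is labeled. The estimates are

$$\hat x_m=P_t\hat a_m,\qquad \hat G_{mm'}=(P_t-\tilde P)(\hat a_m\hat a_{m'})+\hat Q_{mm'}. \tag{3}$$

### C. Algorithm Parameter Design and Performance Analysis

Write

$$N=KT,\qquad n=N/M,\qquad p=D/\alpha,\qquad \delta=n^{-1/(2+p)},\qquad \iota=\log(3N),$$

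and define the per-task rates

$$\rho_{\rm A}=\delta+\Big(\frac MT\Big)^{1/p},\qquad \rho_0=\frac{\delta}{\sqrt K}+\frac1{\sqrt n}+\frac MT,\qquad \rho_{\rm I}=\rho_0+\kappa\Big(n^{-\frac4{4+p}}+N^{-\frac2p}\Big).$$

Let $c_1$, and then $c_2$, be sufficiently large constants. Put $\Gamma=c_2\iota^2$.

**Theorem 1** (Bound for Arbitrary Arrivals)**.** Run LES with $\rho=\rho_{\rm A}$, using the cube estimator with $h=\lceil\epsilon_\ell^{-1/\alpha}\rceil$ at level $\ell$. Then $R(T)\lesssim\iota^5N\rho_{\rm A}$.

*Proof.* See Appendices A and B. □

For bounded $K$ and $M$, this is $\tilde O(T^{(\alpha+D)/(2\alpha+D)})$, with the diversity term kept intact.

For independent arrivals, take $\rho=\rho_{\rm I}$. If $\delta^2\le\rho$, use the cube estimator with $h=\lceil n^{1/(2\alpha+D)}\rceil$ at every level. Otherwise use the curve estimator. At level $\ell$, put $\nu=n\rho/\epsilon_\ell$, let $H$ be the largest power of two not exceeding $\nu^{p/(2+p)}$, and set

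$$r=\Big\lceil \frac{c_1\iota\nu}{H}\Big\rceil,\quad s=\Big\lceil\frac{4rH}{K}\Big\rceil,\quad W=\min\Big\{W_0,\big\lceil\max(\nu,\nu^{\frac{2p}{4+p}})\big\rceil\Big\},\quad q=\frac12\min\Big\{1,\frac\nu W\Big\}.$$

If $p\le2$, then $\delta^2\le n^{-1/2}\le\rho$, so no unlabeled sample is needed. If $p>2$, play arbitrarily for $M$ slots and then restart in epochs of lengths $\tau=M,2M,4M,\dots$. Each epoch uses the design above with $T$ replaced by $\tau$. Its unlabeled sample consists of the $K\tau$ contexts seen before it began.

**Theorem 2** (Bound for Independent Arrivals)**.** For every context distribution $P$, this design gives $R(T)\lesssim\iota^6N\rho_{\rm I}$, that is,

$$R(T)\lesssim\iota^6N\left[\frac{n^{-\frac{\alpha}{2\alpha+D}}}{\sqrt K}+\frac1{\sqrt n}+\frac MT+\kappa\,n^{-\frac{4\alpha}{4\alpha+D}}+\kappa\,N^{-\frac{2\alpha}D}\right].$$

If $P$ is known, the last term can be deleted.

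*Proof.* See Appendices A–C. □

**Corollary 1** (Bound for Fused Regret)**.** Suppose that at most $M_{\rm F}\le T$ committees are ever feasible, and that each fused accuracy $f_{\mathcal S}(\omega)=\mathbb E[u(\mathcal S)\mid\omega]$ is Hölder as in Definition 1. Then $R^{\rm F}(T)\lesssim\iota^5N\rho_{\rm A}$ is achievable under arbitrary arrivals, and $R^{\rm F}(T)\lesssim\iota^6N\rho_0$ under independent arrivals, with $M$ replaced by $M_{\rm F}$. This holds for any fusion rule and any diversity measure used by the oracle.

*Proof.* Treat each committee as a single DNN with outcome $u$, and apply Theorems 1 and 2 with $B=1$ and $\kappa=0$. They bound the regret against $\max_{\mathcal S\in\mathcal A^t}P_tf_{\mathcal S}$, which is at least $P_tf_{\mathcal S^{*,t}}$. □

For example, consider binary majority voting with errors that are independent given the context. Then $f_{\mathcal S}$ is multilinear in the member accuracies, so Definition 1 makes it Hölder with constant $BL$.

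*Complexity analysis:* Each slot needs $O(\iota KM^2)$ operations for the moments and $O(\iota|\mathcal A^t|)$ committee evaluations. The cube estimator keeps only counts and sums. The curve estimator keeps $O(N)$ tasks, locates each context on the curve, and sorts a pool once per epoch, level and pair of DNNs.

## V. Lower Bounds and Comparisons

### A. Optimality of LES

**Theorem 3** (Lower Bounds)**.** Let $\amalg$ be centering and let $T\ge M\ge B+1$. Assume $B\ge2$, or $B=1$ and $\kappa=0$. For every algorithm there are

1. an instance with arbitrary arrivals for which $R(T)\gtrsim N\rho_{\rm A}$, and
2. an instance with independent arrivals for which
$$R(T)\gtrsim N\big(\rho_0+\kappa n^{-4/(4+p)}+\kappa\,\iota^{-3}N^{-2/p}\big).$$

If the algorithm is given $P$, part 2 holds without its last term.

*Proof.* See Appendix D. □

The dependence on $M$ is proved with feasible families that vary over time. If every set of at most $B$ DNNs is always feasible, the lower bounds hold with $M$ replaced by $B+1$, so they remain tight for fixed $M$. Corollary 1 is tight already for $B=1$, where $R^{\rm F}=R$.

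### B. Impact of Batch Size and Diversity

Fix $M$. Since $N^{-4/(4+p)}\le N^{-1/2}+N^{-2/p}$, Theorems 2 and 3 give the rate stated in the abstract. In particular, if $D\le2\alpha$ and $T^{D/(2\alpha)}\le K\le T$, the regret is $\tilde\Theta(\sqrt N)$, as in a problem without contexts.

Now fix $\kappa>0$ and let $K=N^\beta$. The diversity term has strictly the largest exponent exactly when

$$\frac4p-\frac2{2+p}<\beta<1-\frac2p .$$

This interval is nonempty iff $p^2-2p-12>0$, that is, iff $p>1+\sqrt{13}$. Within it, replacing diversity by a constant makes the problem polynomially easier.

The experiments of [1] use $\alpha=0.3$ and $D=2$, which is above this threshold. Table I evaluates our theorems at these values. For comparison, the exponent of [1] is $0.897$ for bounded $K$.

TABLE I: Exponent of $N$ in the minimax regret for $\alpha=0.3$, $D=2$.

| Setting | $K=1$ | $K=N^{1/4}$ | $K=N^{1/2}$ |
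|---|---|---|---|
| Arbitrary arrivals | 0.885 | 0.888 | 0.925 |
| Independent arrivals, $\kappa=1$ | 0.885 | 0.760 | 0.700 |
| Independent arrivals, $\kappa=0$ | 0.885 | 0.760 | 0.635 |

## VI. Conclusions

We determined the minimax regret of ensemble selection with a nonconstant diversity term, up to logarithmic factors. Independent batches reduce the nonparametric cost of learning accuracies by $\sqrt K$, while diversity adds a cost that batching does not reduce. LES must know the smoothness and the arrival model, and it enumerates the feasible committees. We have not optimized the logarithms or the dependence on $B$. The exact dependence on $M$ under a fixed budget constraint remains open.

## Appendix A: Analysis of the Layers

We say that an event holds *w.h.p.* if it fails with probability at most $(3N)^{-c}$, where $c$ can be made as large as needed by enlarging constants. We use polynomially many such events, so all of them hold together with probability at least $1-1/T$. Since $T\rho\ge1$, the failure event adds at most $A\lesssim T\rho$ to the expected sum of gaps.

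**Lemma 1.** Suppose that at every level $\ell$,

- (a) all computed estimates are $\Gamma\epsilon_\ell$-accurate, and
- (b) the number $s$ of slots in each store satisfies $s\epsilon_\ell\lesssim\iota^2\rho T/M$.

Then the sum of gaps is $\lesssim\iota^5T\rho$.

*Proof.* By (a), $\mathcal S^{*,t}$ is never deleted, and survivors of level $\ell$ have gap at most $4A\Gamma\epsilon_\ell$. This also holds for $\ell=0$, with $\epsilon_0=1$. A slot stored at level $\ell$ therefore has gap at most $8A\Gamma\epsilon_\ell$. An exploitation slot has gap at most $8A\Gamma\rho$. Sum over the $M\ell^*\lesssim M\iota$ stores and the exploitation slots. □

**Lemma 2.** Fix the partitions and a level $\ell$. There is a $\sigma$-field $\mathcal G$ with the following properties.

1. The level-$\ell$ cells of all tasks, and the list of slots entering each level-$\ell$ store, are $\mathcal G$-measurable.
2. Given $\mathcal G$, the tasks in the level-$\ell$ stores are independent. Each has the law of a task conditioned on its cell, or on its context under arbitrary arrivals.
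3. The pool and marks of level $\ell$ are independent of $\mathcal G$ and these tasks jointly.

*Proof.* Consider independent arrivals, where the partitions are nested. First draw the level-$\ell$ cell of every task. Given these cells, draw two independent copies of every task. Use the first copies in a slot that is stored below level $\ell$, and the second copies otherwise.

Tests and estimates at levels up to $\ell$ see the current slot only through its cells. The choice of copy is therefore determined by the past and these cells, so the process has the correct law.

Let $\mathcal G$ be generated by all cells, all first copies, and the pools and marks of lower levels. By induction on $t$, it determines the lower levels' estimates, the set $\mathcal C$ entering level $\ell$, and the storage decision at level $\ell$. Level $\ell$ stores only second copies, and its stores hold disjoint slots. This gives all three properties.

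For arbitrary arrivals, use the same construction with the fixed contexts in place of the cells. □

## Appendix B: Analysis of the Cube Estimator

We verify (a) and (b) at a level with $\epsilon=\epsilon_\ell\ge\rho$.

*Accuracy.* Under independent arrivals, let $a_m(\lambda)=\mathbb E[\mu_m(\omega)\mid\omega\in\lambda]$. Under arbitrary arrivals, let $a_m(\lambda)$ be the average of $\mu_m$ over the stored contexts in $\lambda$, or its value at the center if there are none. Put $e_m=\hat a_m-a_m$.

Let $g$ be $1$ or $a_{m'}$. Given $\mathcal G$, the contribution of nonempty cells to $P_t(ge_m)$ is a sum of independent centered outcomes with weights $z(\lambda)g(\lambda)/(KC_m(\lambda))$. Empty cells contribute at most the second term of (2). By Hoeffding's inequality, w.h.p.,

$$|P_t(ge_m)|\lesssim\sqrt\iota\,w_m,\qquad e_m(\lambda)^2\lesssim\iota/C_m^+(\lambda).$$

The second bound gives $P_te_m^2\lesssim\iota w_m$. Estimates are computed only when $w_m,w_{m'}\le\epsilon$. Expanding the product and using $|e_me_{m'}|\le e_m^2+e_{m'}^2$, we get

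$$|\hat x_m-P_ta_m|+|\hat G_{mm'}-P_t(a_ma_{m'})|\lesssim\iota\epsilon .$$

It remains to bound $P_tf$ for $f=\mu_m-a_m$ and $f=\mu_m\mu_{m'}-a_ma_{m'}$. In both cases $|f|\lesssim h^{-\alpha}$. Under arbitrary arrivals this is $\lesssim\epsilon$.

Under independent arrivals, $h^{-\alpha}\le\delta$. For the first function, $Pf=0$. For the second, $Pf=P[(\mu_m-a_m)(\mu_{m'}-a_{m'})]=O(\delta^2)$. Hoeffding's inequality gives, w.h.p.,

$$|P_tf|\lesssim\delta^2+\delta\sqrt{\iota/K}\lesssim\sqrt\iota\,\rho .$$

This proves (a).

*Store sizes.* Fix a store with $s$ slots. Call a stored slot's visit to a cell *doubling* if $z(\lambda)>C_m(\lambda)$ at that time. Each cell has $O(\iota)$ doubling visits. On its other visits, $z/C_m\le2\log(1+z/C_m)$, so these ratios sum to at most $2\iota$ by telescoping.

Let $Z=\sum_\lambda\max_tz^t(\lambda)$, where $z^t$ is the count in slot $t$. Sum (2) over the stored slots. Doubling visits contribute $O(\iota Z/K)$. By Cauchy–Schwarz, the other visits contribute $O(\sqrt{s\iota Z}/K+\iota H/K)$. Each stored slot has $w_m>\epsilon$, so

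$$s\epsilon\lesssim\frac{\iota Z}{K^2\epsilon}+\frac{\iota H}K+\frac{\iota Z}K. \tag{4}$$

Under independent arrivals, Bernstein's inequality gives $z^t(\lambda)\lesssim KP(\lambda)+\iota$ w.h.p. Thus $Z\lesssim K+\iota H$. Since $H\lesssim n\delta^2$,

$$s\epsilon\lesssim\iota^2\Big(\frac1{K\rho}+\frac{n\delta^2}{K^2\rho}+1+\frac{n\delta^2}K\Big).$$

Each of the four terms is at most $\rho n/K=\rho T/M$. This follows, in order, from $\rho^2\ge1/n$, $\rho^2\ge\delta^2/K$, $\rho\ge M/T$ and $\rho\ge\delta^2$.

Under arbitrary arrivals, set aside the $O(\iota H)$ slots that contain a doubling visit. The remaining slots satisfy (4) without its last term. Using $Z\le KH$, $H\lesssim\epsilon^{-p}$ and $p\ge1$, we obtain

$$s\epsilon\lesssim\iota H\Big(\epsilon+\frac1{K\epsilon}\Big)\lesssim\iota\rho\Big(\rho^{-p}+\frac{\rho^{-2-p}}K\Big)\le\frac{2\iota\rho T}M .$$

This proves (b) in both models. Lemma 1 now gives Theorem 1, and Theorem 2 for $p\le2$. □

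## Appendix C: Analysis of the Curve Estimator

Here $\rho<\delta^2$. Since $\rho\ge n^{-1/2}$, we have $p>2$. Since $\rho\ge\delta/\sqrt K$, we have $K^{-1/2}<\delta$ and hence $1/K<\rho$. We may assume that $N$ exceeds a large constant, because otherwise arbitrary play has total gap $O(1)$.

Fix a level and write $\epsilon=\epsilon_\ell$. Then $K\le\nu\le n$. Replacing $n$ by $\nu$ enlarges each power of $n$ in $\rho$ by a factor of at most $n/\nu=\epsilon/\rho$. Therefore

$$\frac{\nu^{-1/(2+p)}}{\sqrt K}+\nu^{-1/2}+\kappa\nu^{-4/(4+p)}+\kappa N^{-2/p}+\frac1K\le2\epsilon. \tag{5}$$

Condition (b) holds because $s\epsilon\lesssim\iota\nu\epsilon/K=\iota\rho T/M$. We prove (a) in five steps.

*Step 1: Geometry.* Let $d_1,\dots,d_k$ be the diameters of consecutive order intervals, or the distances between consecutive sorted points. Then $\sum_id_i^D\lesssim1$. As $p>2$, Jensen's inequality gives

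$$k^{-1}\textstyle\sum_id_i^{2\alpha}\lesssim k^{-2/p}. \tag{6}$$

The tags make the order atomless. Each cell mass is thus a sum of $W_0/H$ or $W_0/H+1$ spacings of $W_0$ uniform points, and $W_0/H\gtrsim N^{2/(2+p)}/\iota$. By Chernoff's bound, w.h.p. every cell has mass in $[1/(2H),2/H]$. We condition on block 0 and assume this from now on. The partitions are nested because $H$ is a power of two that is nondecreasing in $\ell$.

*Step 2: Short cells have little mass, however the slots are selected.* Let $j=\lceil c_1\iota H/K\rceil$. Fix any $s$ slots and any $j$ cells. The number of tasks from those slots in those cells is binomial, with mean at least $Ksj/(2H)\ge2rj$. It is below $rj$ with probability at most $\exp(-Ksj/(16H))$.

We have $Ksj/H\ge c_1\iota\max(s,j)$, and there are at most $T^sH^j\le e^{\iota(s+j)}$ choices of slots and cells. So w.h.p. every set of $s$ slots leaves fewer than $j$ short cells. This conclusion is automatic if $j>H$. For every complete store, it follows that

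$$P(\text{short cells})\lesssim\iota/K. \tag{7}$$

*Step 3: Cell averages.* Let $a_m$ be the conditional mean of $\mu_m$ on each cell. By (6), $P(\mu_m-a_m)^2\lesssim H^{-2/p}$. Given $\mathcal G$, each cell that is not short supplies $r$ independent outcomes with mean $a_m(\lambda)$. Hoeffding's inequality and (7) give, w.h.p.,

$$|P(\hat a_m-\mu_m)|\lesssim\sqrt{\frac{\iota}{rH}}+\frac\iota K\lesssim\iota\epsilon,$$

$$P(\hat a_m-\mu_m)^2\lesssim\frac\iota r+H^{-2/p}+\frac\iota K\lesssim\nu^{-\frac2{2+p}}+\frac\iota K .$$

Let $f$ be $\hat a_m-\mu_m$ or $\hat a_m\hat a_{m'}-\mu_m\mu_{m'}$, for stores completed before slot $t$. This function is determined by the past. Bernstein's inequality, conditional on the past, gives w.h.p.

$$|(P_t-P)f|\lesssim\sqrt{\iota Pf^2/K}+\iota/K\lesssim\iota\epsilon, \tag{8}$$

where the last step uses (5). In particular, $|\hat x_m-x_m|\lesssim\iota\epsilon$.

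*Step 4: Second moments.* Condition on $\mathcal G$. This fixes the union $\mathcal U$ of the cells that are short for $m$ or $m'$.

The number of marked points in a cell is binomial with mean at most $2\nu/H$, so w.h.p. it is at most $r$. We may therefore analyze the version of $\hat Q_{mm'}$ in which the stores are extended by independent tasks and never run out. The two versions agree w.h.p.

Condition also on the marks and on the cells of the pool points. By Lemma 2, the contexts after replacement are independent, each with law $P$ conditioned on its cell. This law does not involve the marks. Hence, given $\mathcal G$ alone, these contexts are i.i.d. from $P$ and independent of the marks.

Denote them by $\xi_1,\dots,\xi_W$ in sorted order, and put $f_i=\mu_m(\xi_i)$ and $g_i=\mu_{m'}(\xi_i)$. Given the contexts, $\hat Q_{mm'}$ has mean

$$\bar Q=\frac1{2W}\sum_{i<W}(f_ig_{i+1}+g_if_{i+1})\mathbf 1\{\xi_i,\xi_{i+1}\notin\mathcal U\}.$$

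Its summands lie in $[0,1]$ and are nonzero with probability at most $2q^2$. Those with odd $i$ are conditionally independent, as are those with even $i$. Also $Wq^2=\frac14\min(W,\nu^2/W)\ge\frac18$. Bernstein's inequality gives $|\hat Q_{mm'}-\bar Q|\lesssim\iota/\sqrt{Wq^2}$ w.h.p.

Dropping the indicator changes $\bar Q$ by at most twice the fraction of points in $\mathcal U$. By (7), this fraction is $\lesssim\iota/K+\iota/W$ w.h.p. Next use the identity

$$f_ig_{i+1}+g_if_{i+1}=f_ig_i+f_{i+1}g_{i+1}-(f_{i+1}-f_i)(g_{i+1}-g_i).$$

By (6), the last product contributes $O(W^{-2/p})$. The other terms contribute $W^{-1}\sum_if_ig_i+O(1/W)$, which w.h.p. is within $O(\sqrt{\iota/W})$ of $P(\mu_m\mu_{m'})$. Altogether,

$$|\hat Q_{mm'}-P(\mu_m\mu_{m'})|\lesssim\iota\Big(\frac1{\sqrt W}+\frac{\sqrt W}\nu+\frac1K\Big)+W^{-2/p}.$$

Since $W_0\gtrsim N/\iota$, the choice of $W$ gives

$$W^{-1/2}\lesssim\sqrt{\iota/\nu},\qquad \sqrt W/\nu\lesssim\nu^{-1/2}+\nu^{-\frac4{4+p}},\qquad W^{-2/p}\lesssim\iota N^{-2/p}+\nu^{-\frac4{4+p}}.$$

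By (5), $\kappa|\hat Q_{mm'}-P(\mu_m\mu_{m'})|\lesssim\iota^2\epsilon$.

*Step 5: Conclusion.* By (3),

$$\hat G_{mm'}-G_{mm'}=(P_t-P)(\hat a_m\hat a_{m'}-\mu_m\mu_{m'})+(P-\tilde P)(\hat a_m\hat a_{m'})+\big(\hat Q_{mm'}-P(\mu_m\mu_{m'})\big).$$

The first term is bounded by (8), and the third by Step 4. The pool is independent of the stores by Lemma 2, so w.h.p. the second term is $O(\sqrt{\iota/W})=O(\iota\epsilon)$. This proves (a).

*Proof of Theorem 2 for $p>2$.* The unlabeled sample of an epoch is i.i.d. and independent of that epoch's tasks. By Lemma 1, with either estimator, an epoch of nominal length $\tau\le T$ has expected total gap $\lesssim\iota^5\tau\rho_{\rm I}(\tau)$. The function $\tau\rho_{\rm I}(\tau)$ is nondecreasing because $p>2$. There are $O(\iota)$ epochs, and the first $M$ slots cost at most $AM\le AT\rho_{\rm I}$. Multiplying by $K$ gives the bound.

If $P$ is known, draw the blocks directly from $P$, with $W_0$ a power of two that is at least $2N^2$. Then $W_0$ never limits $W$. The term $N^{-2/p}$ can thus be removed from $\rho$ and from every bound above. □

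## Appendix D: Proof of Theorem 3

*Instances.* There are $B$ reference DNNs. Of these, $B-1$ have accuracy 1 and one has a known constant accuracy $b$. The other $M'=M-B\ge M/(B+1)$ DNNs are *candidates*. All batches have size $K$, and outcomes are independent Bernoulli variables.

The candidates become available in rotation, one per slot. Every committee of at most $B$ DNNs drawn from the references and the current candidate is feasible. Each candidate is available for at most $n'=2(B+1)n$ tasks. For the fixed-budget variant in Section V, use one candidate and pad with DNNs of accuracy 0.

Let $\mu$ be the current candidate's accuracy, and put $\kappa'=(B-1)\kappa$. Centering sends constant vectors to zero. Hence the best score with the candidate exceeds the best score without it by

$$\Delta=P_t\mu-b+\kappa'\big(P_t\mu^2-(P_t\mu)^2\big).$$

If $I$ indicates that the candidate is selected, the gap is at least $\Delta_+-I\Delta$.

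For any integer $H\ge1$, choose $H$ grid points at mutual distance at least $H^{-1/D}/2$. On them set

$$\mu=\tfrac12+\eta\sigma,\qquad \sigma\in\{-1,0,1\}^H,\qquad \eta\le c_0H^{-1/p}.$$

For a small constant $c_0$, this extends to a function satisfying Definition 1, and $\kappa'\eta\le1/2$. We take $\eta=c_0H^{-1/p}$ unless stated otherwise. Write $X=P_t\sigma$.

Candidates are drawn independently from a prior, so data on other candidates are uninformative. We reveal each candidate's outcomes in all earlier slots in which it was available, which can only help the algorithm. Let $\varrho$ be the minimax value of $R(T)/N$ in the arrival model under discussion.

*Step 1: The rates $\rho_0$ and $\rho_{\rm A}$.* Take independent uniform signs $\sigma_j$ and $b=\frac12+\kappa'\eta^2$. Then $\Delta=\eta X(1-\kappa'\eta X)$, so the gap is at least $\frac\eta2(X_+-IX)$.

Let $\hat\sigma_j$ be the posterior mean of $\sigma_j$ after $k$ outcomes at point $j$. Let $F_\pm$ be the laws of these outcomes under the two signs. Then

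$$\mathbb E\hat\sigma_j^2=\frac12\sum\frac{(F_+-F_-)^2}{F_++F_-}\le\sum\big(\sqrt{F_+}-\sqrt{F_-}\big)^2=2-2(1-4\eta^2)^{k/2}\le8k\eta^2 .$$

Suppose that the expected number of earlier outcomes at each point is at most $1/(100\eta^2)$. Condition on the current contexts, with counts $z_j$, and put $v=\sum_jz_j^2/K^2\ge1/K$. From $\mathbb EX^2=v$ and $\mathbb EX^4\le3v^2$, we get $\mathbb E|X|\ge\sqrt{v/3}$.

Given all contexts, the $\hat\sigma_j$ are independent and centered. So the posterior mean $\hat X=P_t\hat\sigma$ satisfies $\mathbb E\hat X^2\le0.08v$. Both $X$ and $\hat X$ are centered, and $\mathbb E[IX]=\mathbb E[I\hat X]\le\mathbb E\hat X_+$. The expected gap is therefore at least

$$\tfrac\eta4\big(\mathbb E|X|-\mathbb E|\hat X|\big)\gtrsim\eta\sqrt v .$$

For small $c_0$, each of the following choices meets the condition on earlier outcomes.

- Take $H=1$ and count only the first $M'$ slots. This gives $\varrho\gtrsim M/T$.
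- Take $H=1$ and $\eta=c_0n^{-1/2}$. This gives $\varrho\gtrsim n^{-1/2}$.
- Take $P$ uniform on $H=\lceil n^{p/(2+p)}\rceil$ points. Each point has at most $n'/H$ earlier outcomes in expectation. This gives $\varrho\gtrsim\delta/\sqrt K$.
- For arbitrary arrivals, take $H=\min\{\lceil n^{p/(2+p)}\rceil,\lceil T/M'\rceil\}$. Put all tasks of a slot at one point, and let each candidate's slots cycle through the points. Then $v=1$. Only the current point matters. It has at most $n'/H$ earlier outcomes, and none if $H=\lceil T/M'\rceil$. This gives $\varrho\gtrsim\rho_{\rm A}$.

This proves part 1, and it shows that $\varrho\gtrsim\rho_0$ for independent arrivals.

*Step 2: Reduction to testing.* From now on, arrivals are independent and $b=\frac12+\frac12\kappa'\eta^2$. Thus

$$\Delta=\eta X+\kappa'\eta^2\big(P_t\sigma^2-X^2-\tfrac12\big). \tag{9}$$

Draw the candidate from one of two equally likely priors $i\in\{0,1\}$. Suppose that

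- the two laws of its labeled tasks are within total variation $1/2$, and
- for some $d\ge0$, we have $\mathbb E_i|\Delta-(2i-1)d|\lesssim\rho_0$ in every slot.

The map $\Delta\mapsto\Delta_+-I\Delta$ is 1-Lipschitz. Hence the expected gap is at least

$$\tfrac d2\big(\Pr\nolimits_0(I=1)+\Pr\nolimits_1(I=0)\big)-O(\rho_0)\ge d/4-O(\rho_0).$$

Together with $\varrho\gtrsim\rho_0$, this gives $\varrho\gtrsim d$.

*Step 3: The term $\kappa n^{-4/(4+p)}$.* Let $P$ be uniform on $H=\lceil n^{2p/(4+p)}\rceil$ points. Under prior 0, set $\sigma=0$. Under prior 1, take independent uniform signs. Put $d=\kappa'\eta^2/2$.

By (9) and $H\ge n^{p/(2+p)}$,

$$\mathbb E_i|\Delta-(2i-1)d|\le2\eta\,(K^{-1/2}+H^{-1/2})\lesssim\rho_0 .$$

For $k\le n'$ labeled tasks and independent sign vectors $\sigma,\sigma'$, the $\chi^2$ divergence between the two laws satisfies

$$1+\chi^2=\mathbb E\big(1+4\eta^2\langle\sigma,\sigma'\rangle/H\big)^k\le\exp(8k^2\eta^4/H)\le\exp\big(32(B+1)^2c_0^4\big).$$

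For small $c_0$, the total variation is at most $1/2$. Step 2 gives $\varrho\gtrsim\kappa n^{-4/(4+p)}$.

Each construction so far uses a fixed $P$, so these bounds also hold when $P$ is known.

*Step 4: The term $\kappa N^{-2/p}$.* We may assume that $p>4$ and that $N$ is large, since otherwise $N^{-2/p}\lesssim\rho_0$. Make the same candidate available in every slot, and reveal all $N$ of its labeled tasks. Put $k_0=\lceil\log N\rceil$.

Markov's polynomial inequality states that $\max_{[0,1]}|g'|\le2k_0^2\max_{[0,1]}|g|$ for polynomials $g$ of degree at most $k_0$. By the Hahn–Banach and Riesz theorems, the functional $g\mapsto g'(0)$ on these polynomials is represented by a signed measure of norm at most $2k_0^2$. This measure has total mass zero. Normalizing its negative and positive parts gives probability measures $\pi_0,\pi_1$ on $[0,1]$. Their moments of orders $2,\dots,k_0$ agree, and their means satisfy $u_1-u_0\ge k_0^{-2}$.

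Let $H=\lceil8N/(u_0+u_1)\rceil$, so that $4N\le H\le9Nk_0^2$. Under prior $i$, each grid point $j$ is independently *active* or *idle*, with equal probabilities.

- An active point receives a weight $w_j\sim\pi_i$ and an independent uniform sign $\sigma_j$.
- An idle point receives a weight $w_j\sim\pi_{1-i}$ and $\sigma_j=0$.

Set $\Sigma=\sum_jw_j$ and $P(j)=w_j/\Sigma$, with $P$ uniform if $\Sigma=0$. The sum $\Sigma$ has mean in $[4N,4N+1]$ and variance at most its mean. Hence $\Pr(\Sigma<2N)=O(1/N)$.

Put $\theta_i=u_i/(u_0+u_1)$ and $d=\kappa'\eta^2(\theta_1-\frac12)$. Then $\theta_1-\frac12=\frac12-\theta_0\ge1/(4k_0^2)$. The sums $\sum_jw_j\sigma_j$ and $\sum_jw_j(\sigma_j^2-\theta_i)$ are centered under prior $i$ and have variance $O(N)$. Therefore

$$\mathbb E_i|P\sigma|+\mathbb E_i|P\sigma^2-\theta_i|\lesssim N^{-1/2}.$$

Replacing $P$ by $P_t$ adds $O(K^{-1/2})$. Since $\eta\le\delta$, (9) gives $\mathbb E_i|\Delta-(2i-1)d|\lesssim\eta/\sqrt K\le\rho_0$.

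To bound the total variation, give each point $j$ an independent Poisson$(w_j)$ number of labeled tasks. In random order, these form an i.i.d. sample from the instance. Its size is at least $N$ except with probability $O(1/N)$. It thus suffices, up to this error, to compare the Poissonized experiments, in which different points are independent.

Let $b_i(k)=\int e^{-w}w^k/k!\,d\pi_i(w)$, and let $F_k$ be the law of $k$ outcomes at an active point. At one point, the probabilities of seeing count $k$ and outcome string $y$ differ between the priors by

$$\tfrac12\big(b_1(k)-b_0(k)\big)\big(F_k(y)-2^{-k}\big).$$

This vanishes for $k\le1$, because the sign is uniform. For $k\ge2$, expand $e^{-w}$ and use the matching moments to get

$$\sum_{k\ge2}|b_1(k)-b_0(k)|\le\sum_{k+l>k_0}\frac1{k!\,l!}=\sum_{j>k_0}\frac{2^j}{j!}.$$

The right side decays faster than any power of $N$. Summing over the $H$ points shows that the total variation is at most $1/2$ for large $N$. Step 2 and $p>4$ now give

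$$\varrho\gtrsim d\gtrsim\kappa\,(Nk_0^2)^{-2/p}k_0^{-2}\gtrsim\kappa\,\iota^{-3}N^{-2/p}.$$

Taking the largest of the bounds from Steps 1, 3 and 4 proves part 2. □
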